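# Concentration Bounds for Probabilistic Recurrences with Dependent Recursive Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic recurrence $T(n)=a(n)+\sum_i T(h_i(n))$ prescribes the distribution of each recursive call, but not their joint distribution. The usual semantics makes the calls independent. In this work, we ask what the recurrence guarantees when they may be coupled arbitrarily, for example through a shared random seed.

We answer this for QuickSort-type recurrences. Here the cost of a split is $n+O(1)$, the subproblem sizes sum to $n-O(1)$, and the relative sizes converge at a polynomial rate to a random vector with non-constant entropy. For each $c$ in an explicit interval, which is $(2,\infty)$ for QuickSort, the largest possible value of $\Pr[T(n)\ge cn\ln n]$ is
$$\Theta\big(n^{-I(c)}(\ln n)^{-\beta(c)}\big),$$
with explicit $I(c)$ and $\beta(c)$. Using one seed per recursion level already attains the exponent $I(c)$. On the scale $n\sqrt{\ln n}$, the possible limit laws are exactly those dominated in convex order by an explicit Gaussian.

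We also show that the exponential-supermartingale certificates for QuickSort of Wang et al. and Sun et al. remain valid under every coupling. This explains why they miss the bound for independent calls by a factor $\ln\ln n$ in the exponent.

## 1 Introduction

We first describe the question, then review what is known and state our results.

***Probabilistic recurrences.*** Karp [7] models the running time of a randomized divide-and-conquer algorithm by a probabilistic recurrence relation (PRR). Its expectation does not depend on how sibling calls are correlated, but its tail does. Such correlation arises easily. If a procedure passes a copy of its generator state to each recursive call, then every branch sees fresh random numbers, but all calls at the same depth see the same ones.

***Previous results on concentration bounds.*** For QuickSort with independent calls and fixed $c>2$, McDiarmid and Hayward [9] proved $\Pr[T(n)\ge cn\ln n]\le n^{-\Omega(\ln\ln n)}$. Wang, Sun, Fu, Huang, Goharshady and Chatterjee [17] introduced a general method based on exponential supermartingales, which gives a polynomial bound for QuickSort. Sun, Fu, Chatterjee and Goharshady [15] automated the analysis and obtained $n^{4-c}$. Both papers point out the missing factor $\ln\ln n$. We show that this gap has a structural cause: their certificates hold in a larger model, where polynomial decay is the truth.

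***Our contributions.***

1. For all PRRs, we give a side condition under which an exponential certificate is sound for every coupling (Theorem 3.2).
2. For the QuickSort-type recurrences defined in Section 4.1, we determine the worst-case tail up to a constant factor, and show that these certificates attain its polynomial exponent (Theorem 4.2).
3. For the same class, we determine the asymptotically largest variance and all limit laws on that scale (Theorem 4.3).
4. For QuickSort, we give a bound with the optimal exponent that holds for all $n\ge2$. We also show that no choice of potential function lets the scaling templates of [15] reach superpolynomial decay (Section 4.3).

***Novelty.*** The worst case is governed by the *entropy of the split*, viewed as a random variable. The logarithmic exponent $\beta(c)$ is in general larger than the value $1/2$ familiar from sums of independent variables [1], and it depends on $c$. To find it, we run an induction on quantile functions in place of moment generating functions.

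## 2 Preliminaries

### 2.1 Quantiles and Convex Order

***Quantiles.*** For an integrable random variable $X$ and $L>0$, let
$$Q_X(L)=\inf\{y:\Pr[X>y]\le e^{-L}\},\qquad \bar Q_X(L)=\int_0^\infty Q_X(L+r)e^{-r}\,dr .$$
Then $Q_X\le \bar Q_X$ and $\Pr[X>Q_X(L)]\le e^{-L}\le\Pr[X\ge Q_X(L)]$. If $\Pr[X\ge y]>e^{-L}$, then $Q_X(L)\ge y$. If $\mathcal E$ is exponential with mean 1, then $Q_X(\mathcal E)$ has the law of $X$. For $b,\theta>0$, splitting the integral and applying Jensen's inequality give, respectively,
$$\bar Q_X(L)=\int_0^bQ_X(L+r)e^{-r}dr+e^{-b}\bar Q_X(L+b),\tag{1}$$
$$\theta\,\bar Q_X(L)\le \ln\mathbb E e^{\theta X}+L.\tag{2}$$

***Convex order.*** We write $X\le_{cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. We use three standard facts.

- $X\le_{cx}Y$ if and only if $\mathbb EX=\mathbb EY$ and $\bar Q_X\le\bar Q_Y$. The order is preserved by mixtures and by uniformly integrable weak limits [13].
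- $\bar Q_{X+Y}\le\bar Q_X+\bar Q_Y$, with equality when $X$ and $Y$ are nondecreasing functions of one random variable [3].
- If $X\le_{cx}Y$, there is a coupling with $\mathbb E[Y\mid X]=X$ (Strassen [14]).

### 2.2 Recurrences and Their Solutions

We consider PRRs
$$T(n)=a(n)+\sum_{i=1}^{\ell}T(h_i(n))\quad(n\ge2),\qquad T(0)=T(1)=0 .$$
Here $a(n)\ge0$, and $h(n)=h(n,\omega)$ is a vector of nonnegative integers with sum at most $n-1$, determined by a random seed $\omega$.

**Definition 2.1.** The only *solution* of size 0 or 1 is the constant 0. A solution of size $n\ge2$ is a variable with the law of $a(n)+\sum_iX_i$, where $(h,X_1,\dots,X_\ell)$ satisfies two conditions:

- $h$ has the law of $h(n)$;
- conditionally on any value $y$ of $h$, each $X_i$ is a solution of size $y_i$.

By induction, the solutions of size $n$ are uniformly bounded and share one mean $u(n)$. Besides the usual independent solution, we need two others.

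- The *shared-seed* solution $T^{\mathrm{sh}}(n)$ takes independent seeds $\omega_0,\omega_1,\dots$, and every call at depth $j$ uses $\omega_j$.
- The *comonotone* solution is $T^*(n)=a(n)+\sum_iQ_{T^*(h_i(n))}(\mathcal E)$, with a single $\mathcal E$ independent of $h(n)$.

***Problem Statement.*** Determine the worst-case tail $p(n,y)=\sup\Pr[T(n)\ge y]$, where the supremum is over all solutions of size $n$.

## 3 The General Method

The two results of this section hold for every PRR. The first identifies an extremal solution.

**Proposition 3.1.** *Every solution satisfies $T(n)\le_{cx}T^*(n)$.*

*Proof.* Use induction and condition on $h=y$. Then
$$\bar Q_{\sum_i X_i}\le\sum_i\bar Q_{X_i}\le\sum_i\bar Q_{T^*(y_i)}=\bar Q_{\sum_iQ_{T^*(y_i)}(\mathcal E)} .$$
The means agree, so the conditional laws are ordered. Now average over $y$. ∎

The second is a proof rule that does not need independence.

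**Theorem 3.2 (Soundness for all couplings).** *Let $f:\mathbb N_0\to\mathbb R$ and $s:\mathbb N_0\to[0,\infty)$ satisfy $f(0),f(1)\ge0$ and $s(k)>0$ for $k\ge2$. Let $n\ge2$. Suppose that for each $2\le k\le n$, either all solutions of size $k$ are at most $f(k)$, or both of the following hold:*

- (C1) $\sum_is(h_i(k))\le s(k)$ *almost surely;*
- (C2) $\mathbb E\exp\Big(\big(a(k)+\sum_if(h_i(k))-f(k)\big)/s(k)\Big)\le1$.

*Then every solution satisfies $\mathbb Ee^{(T(n)-f(n))/s(n)}\le1$. Hence $p(n,y)\le e^{(f(n)-y)/s(n)}$.*

*Proof.* We use induction on $k$; the first alternative is immediate. Otherwise, condition on $h=y$. Calls with $y_i\le1$ have $X_i-f(y_i)\le0$. For the other calls put $w_i=s(y_i)/s(k)$. These weights sum to at most 1, so convexity gives
$$\exp\Big(\sum_i\frac{X_i-f(y_i)}{s(k)}\Big)\le 1-\sum_{y_i\ge2}w_i+\sum_{y_i\ge2}w_i\,e^{(X_i-f(y_i))/s(y_i)} .$$
By induction, the right side has conditional mean at most 1. Multiply by the exponential in (C2) and average over $y$. The tail bound follows from Markov's inequality. ∎

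We call such a pair $(f,s)$ a *certificate*. The proof does not use the sign of $a$, so it also applies to $-T$.

**Remark 1 (Comparison with earlier rules).** Condition (C2) is the supermartingale condition of [17], in the size-dependent form of [15, Theorem 2]. Those papers work with independent calls. Condition (C1) takes the place of independence.

## 4 Concentration Bounds for QuickSort-Type Recurrences

### 4.1 Problem Setting and Examples

A PRR is of *QuickSort type* if there are constants $d$ and $\delta\in(0,1]$, and a random probability vector $V=V(\omega)$, such that for all $n\ge2$:

- (A1) $|a(n)-n|\le d$ and $\sum_ih_i(n)\ge n-d$;
- (A2) $\mathbb E\sum_i|h_i(n)/n-V_i|\le dn^{-\delta}$;
- (A3) the entropy $H=-\sum_iV_i\ln V_i$ is not almost surely constant.

**Example 4.1.** QuickSort has $a(n)=n-1$, $h_1=\lfloor n\omega\rfloor$, $h_2=n-1-h_1$ and $V=(\omega,1-\omega)$, with $\omega$ uniform on $[0,1)$. Multinomial splits, as in median-of-three QuickSort and quadtree construction, satisfy (A2) with $\delta=1/2$.

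***The exponents.*** Put
$$\mu=\mathbb EH,\qquad\sigma^2=\frac{\operatorname{Var}H}{\mu^3},\qquad W=\sum_iV_i\ln^2V_i-H^2\ge0,\qquad\Lambda(\gamma)=\ln\mathbb Ee^{-\gamma H}.$$
Let $\mathbb E_\gamma$ denote expectation when the seed is reweighted by the density $e^{-\gamma H-\Lambda(\gamma)}$. As $\gamma$ goes from 0 to $\infty$, the mean $m(\gamma)=\mathbb E_\gamma H=-\Lambda'(\gamma)$ decreases strictly from $\mu$ to $\operatorname{ess\,inf}H$. So for each $c$ in
$$\mathcal C=\big(1/\mu,\ 1/\operatorname{ess\,inf}H\big)\qquad(1/0:=\infty)$$
there is a unique $\gamma=\gamma(c)>0$ with $m(\gamma)=1/c$. Define
$$\theta=-\Lambda(\gamma),\qquad I(c)=\theta c-\gamma,\qquad v=\theta^2c^2\operatorname{Var}_\gamma H,\qquad \beta(c)=\frac12+\frac{I(c)^2\,\mathbb E_\gamma W}{2v}.$$
Concavity shows that $I(c)=\max_{z>0}(-c\Lambda(z)-z)>0$. Differentiation gives
$$I'(c)=\theta,\qquad I''(c)=m^3/\operatorname{Var}_\gamma H.\tag{3}$$

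### 4.2 Theoretical Results

**Theorem 4.2 (Worst-case tail).** *Fix a PRR of QuickSort type and $c\in\mathcal C$. As $n\to\infty$:*

1. *$p(n,cn\ln n)=\Theta\big(n^{-I(c)}(\ln n)^{-\beta(c)}\big)$, and the comonotone solution attains this order.*
2. *$\Pr[T^{\mathrm{sh}}(n)\ge cn\ln n]=n^{-I(c)+o(1)}$.*
3. *Some certificate proves the bound $O(n^{-I(c)})$.*

**Theorem 4.3 (Variance and limit laws).** *Fix a PRR of QuickSort type. Write $T^\circ(n)=(T(n)-u(n))/(\sigma n\sqrt{\ln n})$, and let $N$ be standard normal.*

1. *For both $T^{\mathrm{sh}}$ and $T^*$, the variable $T^\circ(n)$ converges in law to $N$, and $\operatorname{Var}T(n)\sim\sigma^2n^2\ln n$. No solution has larger variance than $T^*$.*
2. *A law is the limit of $T^\circ(n)$ for some sequence of solutions if and only if it is the law of some $Y\le_{cx}N$.*

Theorem 4.3 is proved in Appendix A.5. Theorem 4.2 rests on four lemmas, proved in Appendices A.1–A.4. From now on we write
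$$t=\ln n,\qquad q_n=Q_{T^*(n)}/n,\qquad\bar q_n=\bar Q_{T^*(n)}/n .$$

**Lemma 4.4.** *For every $\Gamma$ there is $B$ with the following property. For $0<|\gamma|\le\Gamma$, $\theta=-\Lambda(\gamma)$ and $n\ge2$, a certificate shows that every solution satisfies*
$$\ln\mathbb Ee^{\theta T(n)/n}\le\gamma t+B|\theta| .$$

Letting $\gamma\to0$ from both sides gives $u(n)=nt/\mu+O(n)$. By (2), we also have
$$\theta\,\bar q_n(L)\le\gamma t+L+B\theta\qquad(0<\gamma\le\Gamma,\ L>0).\tag{4}$$

**Lemma 4.5.** *For large $n$, uniformly for $c$ in compact subsets of $\mathcal C$,*
$$\Pr[T^{\mathrm{sh}}(n)\ge cnt]\ge\exp\big(-I(c)t-O(\sqrt t\ln t)\big).$$

In the next two lemmas, $c\in\mathcal C$ is fixed, $\rho=I(c)$, $m=1/c$, and $n$ is large.

**Lemma 4.6.** *Uniformly for $|x|\le2t^{0.85}$,*
$$\theta q_n(\rho t+x)=\theta ct+x-\frac{mx^2}{2vt}+O(t^{0.55}).$$

The main step reduces the error from a power of $t$ to a constant.

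**Lemma 4.7.** *Uniformly for $|x|\le\sqrt t$,*
$$\theta q_n(\rho t+x)=\theta ct+x-\beta\ln t+O(1).$$

*Proof of Theorem 4.2.* Let $L_\pm=\rho t+\beta\ln t\pm C_0$, where $C_0$ is a large constant. Lemma 4.7 gives $q_n(L_+)\ge ct$, so $\Pr[T^*(n)\ge cnt]\ge e^{-L_+}$.

For the upper bound, apply (1) at $L_-$ with $b=\ln t$. Bound the integral by Lemma 4.7 and the last term by (4). This gives
$$\theta\bar q_n(L_-)\le\theta ct-C_0+O(1),$$
where for large $n$ the implied constant does not depend on $C_0$. By Proposition 3.1, every solution therefore satisfies
$$Q_{T(n)}(L_-)\le\bar Q_{T(n)}(L_-)\le n\bar q_n(L_-)<cnt .$$
Hence $\Pr[T(n)\ge cnt]\le e^{-L_-}$, which proves part 1. Part 2 follows from part 1 and Lemma 4.5. Part 3 is Lemma 4.4 with $\gamma=\gamma(c)$. ∎

### 4.3 Case Study: QuickSort

Here $H=H(\omega)$ is the binary entropy function, $\mu=1/2$, $\mathcal C=(2,\infty)$, and
$$I(c)=\max_{\gamma>0}\Big(-\gamma-c\ln\int_0^1\big(y^y(1-y)^{1-y}\big)^\gamma dy\Big).$$
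Since $W>0$ almost surely, $\beta(c)>1/2$.

The shared-seed solution describes an actual program. Take QuickSort with order-preserving partitioning and an ideal generator whose state is copied to both calls, and run it on sorted input. Its mean cost is the usual one, but its tail is $n^{-I(c)+o(1)}$.

Its variance also changes order. With independent calls, the variance is asymptotic to $\zeta n^2$, where $\zeta=7-2\pi^2/3=12\operatorname{Var}H$ (see [2, eq. (14)]). With shared seeds, Theorem 4.3 gives $\frac23\zeta n^2\ln n$.

The optimal exponent has a short certificate that works for all sizes.

**Proposition 4.8.** *For QuickSort, all $n\ge2$ and all $c>2$,*
$$p\big(n,\ c(n+1)\ln(n+1)\big)\le(n+1)^{-I(c)}.$$
*Moreover, $I(c)\ge c\ln(c/2)-c+2$.*

*Proof.* Take $s(k)=(k+1)/\theta$ and $f(k)=\gamma s(k)\ln(k+1)$. Condition (C1) holds with equality. The exponent in (C2) is at most $\theta-\gamma H(R/(k+1))$, where $R=h_1+1$ is uniform on $\{1,\dots,k\}$.

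Realize $R$ as the rank of $U_1$ among independent uniform variables $U_1,\dots,U_k$. Then $R/(k+1)=\mathbb E[U_1\mid R]$. The function $e^{-\gamma H}$ is convex, so
$$\mathbb Ee^{-\gamma H(R/(k+1))}\le\mathbb Ee^{-\gamma H(U_1)}=e^{-\theta}.$$
Thus (C2) holds, and Theorem 3.2 gives the tail bound.

Finally, Jensen's inequality gives $e^{-\gamma H}\le\sum_iV_i^{1+\gamma}$, so $e^{\Lambda(\gamma)}\le2/(2+\gamma)$ for all $\gamma>0$. Use $\gamma=c-2$ in the maximum defining $I(c)$. ∎

**Remark 2 (Comparison with [17]).** The QuickSort analysis of [17] verifies its inequality for every base $\alpha$ with $1\le\alpha^k\le2.3$. At the endpoint, this is (C2) with $f(k)=9k\ln k$ and $s(k)=k/\ln2.3$. This scale satisfies (C1), so the resulting bound holds for all couplings. At $c=11$ its exponent is $2\ln2.3<1.7$, and that of [15] is 7. The closed form above already gives $I(11)>9.7$.

**Remark 3 (Comparison with [15]).** For fixed $c$, the templates of [15] use scales $s(k)=Ck^{i}\ln^{j}k$ with integers $i,j\ge0$. For QuickSort there are two cases.

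- If $i\ge1$, then $s(k)/k$ is nondecreasing, so (C1) holds. By Theorems 3.2 and 4.2, every resulting bound is $\Omega(n^{-I(c)}(\ln n)^{-\beta(c)})$.
- If $i=0$, their rule gives $\mathbb Ee^{(T(n)-f(n))/s(n)}\le1$ for independent calls. The cost $n(n-1)/2$ has probability at least $1/n!$, so $f(n)\ge n(n-1)/2-s(n)\ln n!$. The bound at $cn\ln n$ is then trivial for large $n$.

So no enlargement of the template for $f$ alone can recover the factor $\ln\ln n$.

## 5 Related Works

***Previous results for independent calls.*** Régnier [11] and Rösler [12] found the limit law of QuickSort on the scale $n$, and Broutin and Holmgren [2] treated general split trees. Fill and Hung [4] sharpened the tail bounds of [9]. We do not improve these results for independent calls. Theorems 4.2 and 4.3 show that they fail under dependence and say what replaces them. The normalization by $n+1$ in Proposition 4.8 goes back to [11].

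***Previous results without independence.*** The closest general bound that we know is Tassarotti's [16]. It bounds the total cost by the cost of the worst branch, using weight functions with a condition like (C1). It then takes a union bound, which needs no independence. For QuickSort, its stated bound has exponent $c\ln(8/7)-2$. Karloff and Raghavan [6] study the expected cost of QuickSort under particular pseudorandom generators. We know of no earlier determination of the worst case over all couplings of the calls.

***Sources of the techniques.*** The convexity step in Theorem 3.2 is Hoeffding's device for dependent sums [5, Section 5]. Proposition 3.1 iterates the classical extremality of comonotone sums [3, 10]. Part 2 of Theorem 4.3 is a recursive counterpart of a theorem of Mao and Wang [8], by which averages of arbitrarily dependent copies asymptotically fill the set of laws below the marginal in convex order. Lemma 4.5 uses Cramér's change of measure. Comparison with explicit upper and lower solutions is a standard technique, applied in [4] to the QuickSort moment generating function.

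## 6 Conclusion and Future Work

For QuickSort-type recurrences with arbitrarily dependent calls, we determined the worst-case tail at $cn\ln n$, for $c\in\mathcal C$, up to a constant factor. We also found the largest variance and the limit laws on that scale. Exponential certificates attain the right polynomial exponent in this model.

Three questions remain open. Does the constant factor in Theorem 4.2 converge? What is the $n^{o(1)}$ factor for shared seeds? What is the worst case for other cost functions, especially sublinear ones?

## A Detailed Proofs for Section 4

For a call of size $k$, put
$$P_i=h_i(k)/k,\qquad r_i=-\ln P_i,\qquad\hat H=\sum_iP_ir_i,\qquad\hat W=\sum_iP_ir_i^2-\hat H^2,$$
omitting indices with $P_i=0$. For each fixed $j$, the sum $\sum_iP_ir_i^j$ is bounded.

The functions $y\ln y$, $y\ln^2y$ and $y^{1-\lambda}$, for $0\le\lambda\le\frac12$, are uniformly $\frac12$-Hölder on $[0,1]$. So (A2) gives
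$$\mathbb E|\hat H-H|+\mathbb E|\hat W-W|+\mathbb E\Big|\sum_i\big(P_i^{1-\lambda}-V_i^{1-\lambda}\big)\Big|=O(k^{-\delta/2}).\tag{5}$$
From $e^z\ge1+z$ and (A1), we get
$$\sum_iP_i^{1-\varepsilon}\ge1-d/k+\varepsilon\hat H.\tag{6}$$

### A.1 Proof of Lemma 4.4

For $0<|\gamma|\le\Gamma$, the ratio $\theta/\gamma$ lies between two positive constants. Let $\varepsilon=\delta/4$ and $B\ge1$. We apply Theorem 3.2 to $\operatorname{sgn}(\theta)T$, with
$$s(k)=k/|\theta|,\qquad f(k)=(\gamma/|\theta|)\,k\ln k+Bk-k^{1-\varepsilon}.$$
The exponent in (C2) equals
$$\frac{\theta a(k)}k-\gamma\hat H-\Big(1-\sum_iP_i\Big)\big(\gamma\ln k+B|\theta|\big)-|\theta|k^{-\varepsilon}\Big(\sum_iP_i^{1-\varepsilon}-1\Big).$$
Put $\gamma'=\gamma+\varepsilon|\theta|k^{-\varepsilon}$. By (A1) and (6), the exponent is at most $\theta-\gamma'\hat H+C|\theta|(\ln k)/k$, where $C$ does not depend on $B$ or $\gamma$.

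Now use (5), the bound $|\gamma'|=O(|\theta|)$, and the fact that $-\Lambda'$ has a positive lower bound on compact sets. After enlarging $C$, the logarithm of the expectation in (C2) is at most
$$\Lambda(\gamma')-\Lambda(\gamma)+C|\theta|k^{-\delta/2}\le|\theta|\big(-C^{-1}k^{-\delta/4}+Ck^{-\delta/2}\big).$$
This is negative for $k\ge k_0$, where $k_0$ does not depend on $B$ or $\gamma$. Finally, choose $B$ so large that all solutions of each size $k<k_0$ satisfy $|T(k)|\le f(k)$. ∎

### A.2 Proof of Lemma 4.5

***Step 1. Almost all of the input survives for $K$ levels.*** Let $0\le\gamma\le\Gamma$ and $m=m(\gamma)$. Run the shared-seed recursion with independent seeds reweighted as in $\mathbb E_\gamma$. A call is *large* if its size is at least $e^{\sqrt t}$. Let
$$K=\lfloor(t-3\sqrt t\ln t)/m\rfloor,$$
and let $R$ be the total size of the large calls at depth $K$. We claim that, uniformly in $\gamma$,
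$$\mathbb E_\gamma[1-R/n]=O(t^{-2}).\tag{7}$$

Put $\lambda=t^{-1/2}$. The reweighting density is bounded, so (5) and Taylor's formula give, for every large call,
$$\mathbb E_\gamma\sum_iP_i^{1-\lambda}\le1+\lambda m+O(\lambda^2).$$
Let $S_j$ be the sum of $(\text{size}/n)^{1-\lambda}$ over the depth-$j$ calls whose proper ancestors are all large. The seed $\omega_j$ is independent of the sizes at depth $j$. Hence, for $j\le K$,
$$\mathbb E_\gamma S_j\le e^{K\lambda m+O(K\lambda^2)}=O(e^{\sqrt t}t^{-3}).$$

A call of size $k<e^{\sqrt t}$ satisfies $k/n\le e^{1-\sqrt t}(k/n)^{1-\lambda}$. So the expected fraction of the input passing from large calls to calls that are not large is $O(t^{-3})$ per level. By (A1), the large calls discard a further fraction of at most $de^{-\sqrt t}$ per level. Summing over the $K=O(t)$ levels proves (7).

***Step 2. Change of measure.*** Put $c'=c(1+4t^{-1/2}\ln t)$, and take the parameters $\gamma,\theta,m$ of $c'$. Then $K=ct+(c+o(1))\sqrt t\ln t$. Consider the event
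$$\mathcal G=\Big\{R\ge n(1-1/t),\quad\sum_{j<K}H(\omega_j)\ge Km-\sqrt t\ln t\Big\}.$$
It depends only on the first $K$ seeds. By (7) and the inequalities of Markov and Chebyshev, its reweighted probability tends to 1.

On $\mathcal G$, each of the first $K$ levels costs at least $R(1-de^{-\sqrt t})$. Therefore $T^{\mathrm{sh}}(n)\ge n(K-O(1))\ge cnt$. Finally,
$$\Pr[\mathcal G]=\mathbb E_\gamma\Big[\mathbf 1_{\mathcal G}\,e^{\gamma\sum_{j<K}H(\omega_j)-K\theta}\Big]\ge\tfrac12e^{-K(\theta-\gamma m)-\gamma\sqrt t\ln t},$$
and $K(\theta-\gamma m)=KmI(c')\le I(c)t+O(\sqrt t\ln t)$. ∎

### A.3 Proof of Lemma 4.6

Let $\varphi$ be the inverse function of $I$, and let $L/t$ range over a small fixed neighbourhood of $\rho$. Inequality (4), with the parameters of $\varphi(L/t)$, gives
$$q_n(L)\le\bar q_n(L)\le t\varphi(L/t)+O(1).$$
Apply Lemma 4.5 at $\varphi(L/t)-Ct^{-1/2}\ln t$, with $C$ so large that the probability exceeds $e^{-L}$. Together with Proposition 3.1, this gives
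$$\bar q_n(L)\ge Q_{T^{\mathrm{sh}}(n)}(L)/n\ge t\varphi(L/t)-C\sqrt t\ln t .$$
By (1), $\bar q_n(L-\ln t)\le q_n(L)+\bar q_n(L)/t=q_n(L)+O(1)$. Hence
$$q_n(L)=t\varphi(L/t)+O(\sqrt t\ln t).$$

We have $\varphi(\rho)=c$, and (3) gives $\theta\varphi'(\rho)=1$ and $\theta\varphi''(\rho)=-m/v$. Expand $\varphi$ at $\rho$. The remainder is $O(|x|^3/t^2)=O(t^{0.55})$. ∎

### A.4 Proof of Lemma 4.7

Let $B=9+20\beta v/m$, and define
$$F^\pm(t,x)=\frac{mx^2}{2vt}+\beta\ln t\mp t^{-0.1}\Big(\frac{x^2}t-B\Big),\qquad g^\pm(t,x)=\theta ct+x-F^\pm(t,x).$$
Fix $n_1\ge3$ such that $\rho t>2t^{0.85}$ for all $n\ge n_1$. It suffices to find $A\ge0$ such that
$$g^-(t,x)-A\le\theta q_n(\rho t+x)\le g^+(t,x)+A\qquad(n\ge n_1,\ |x|\le2t^{0.85}).\tag{8}$$

We prove the induction step for all $n\ge n_2$, where neither $n_2$ nor any implied constant depends on $A$. We then choose $A$ to cover the finitely many sizes $n_1\le n<n_2$.

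If $|x|\ge t^{0.85}$, then $t^{-0.1}x^2/t\ge t^{0.6}$, and (8) follows from Lemma 4.6. So assume $|x|\le t^{0.85}$, and put $L=\rho t+x$.

***Step 1. Reduction to a shift of the quantile level.*** By definition, $\theta T^*(n)/n=\Phi(\mathcal E)$, where
$$\Phi(z)=\theta a(n)/n+\sum_iP_i\,\theta q_{h_i}(z)$$
is nondecreasing in $z$ and depends on the split $h=h(n)$. For each sign we will construct a bounded function $D=D(h)$ such that:

- for the upper sign, $\Phi(L-D)\le g^+(t,x)+A$ and $\mathbb Ee^D<1$;
- for the lower sign, $\Phi(L-D)\ge g^-(t,x)-A$ and $\mathbb Ee^D>1$.

For large $n$ we have $L-D>0$, so $\Pr[\mathcal E>L-D]=e^{-L}\mathbb Ee^D$. The first pair of inequalities then gives $\Pr[\Phi(\mathcal E)>g^++A]<e^{-L}$. The second gives $\Pr[\Phi(\mathcal E)\ge g^--A]>e^{-L}$. Together they prove (8).

***Step 2. The shift.*** Fix a sign and write $F=F^\pm$ and $g=g^\pm$. Subscripts denote partial derivatives at $(t,x)$. Put $\tau=(1+x^2/t)/t$, so that $t^{-1}\le\tau\le2t^{-0.3}$. Then
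$$F_x=O(t^{-0.15}),\qquad F_x^2,\ F_t,\ F_{xx}=O(\tau).$$
Let $\xi=\theta(c\hat H-1)$, and define
$$\Delta=\hat HF_t-\xi F_x^2-\tfrac12(\xi^2+\rho^2\hat W)F_{xx}\pm\tau t^{-0.12},\qquad D=\theta-\gamma\hat H-\xi F_x+\Delta .$$
Thus $\Delta=O(\tau)$ and $D=O(1)$.

***Step 3. The value of $\Phi(L-D)$.*** Call the $i$-th child *regular* if $r_i\le\ln^2t$. The other children contribute $O(t^{-10})$ to $\sum_iP_i(1+r_i)^2$. By (4), their contribution to $\Phi(L-D)$ lies between 0 and $O(t^{-9})$.

Put $y_i=\rho r_i-D$. Then $\ln h_i=t-r_i$ and $L-D=\rho(t-r_i)+(x+y_i)$. For large $n$, a regular child satisfies $n_1\le h_i<n$ and $|x+y_i|\le2(t-r_i)^{0.85}$, so the induction hypothesis applies to it.

The function $F$ is quadratic in $x$. On the segment from $(t-\ln^2t,x)$ to $(t,x)$, the derivatives $F_{tt}$, $F_{tx}$ and $F_{txx}$ are $O(\tau t^{-1/2})$. So for a regular child,
$$F(t-r_i,x+y_i)-F(t,x)=-r_iF_t+y_iF_x+\tfrac12y_i^2F_{xx}+O\big((1+r_i)^3\tau t^{-1/2}\big).$$
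Let $\sum'$ denote summation over regular children. Since $\rho+\gamma=\theta c$, we have $\rho\hat H-D=\xi+\xi F_x-\Delta$. Hence
$$\sum\nolimits'P_iy_i=\xi+\xi F_x+O(\tau),\qquad\sum\nolimits'P_iy_i^2=\xi^2+\rho^2\hat W+O(t^{-0.15}).$$
Using also $g(t,x)=O(t)$ and $\sum'P_i=1-O(t^{-10})$, we obtain
$$\begin{aligned}
&\frac{\theta a(n)}n+\sum\nolimits'P_i\,g(t-r_i,x+y_i)-g(t,x)\\
&\quad=\theta-\gamma\hat H-D+\hat HF_t-(\xi+\xi F_x)F_x-\tfrac12(\xi^2+\rho^2\hat W)F_{xx}+O(\tau t^{-0.15})\\
&\quad=\mp\tau t^{-0.12}+O(\tau t^{-0.15}).
\end{aligned}$$
For large $n$, the first term dominates both the error and the contribution of the other children. Since $\sum'P_i\le1$, the constants $\pm A$ in the induction hypothesis contribute at most $A$ in absolute value. This proves both required bounds on $\Phi(L-D)$.

***Step 4. The value of $\mathbb Ee^D$.*** Expanding the exponential gives
$$\mathbb Ee^D=\mathbb E\Big[e^{\theta-\gamma\hat H}\big(1-\xi F_x+\Delta+\tfrac12\xi^2F_x^2\big)\Big]+O(\tau t^{-0.15}).$$
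By (5), replacing $\hat H,\hat W$ with $H,W$ costs $O(n^{-\delta/2})$. The factor $e^{\theta-\gamma H}$ is the density that defines $\mathbb E_\gamma$. After the replacement,
$$\mathbb E_\gamma H=m,\qquad\mathbb E_\gamma\xi=0,\qquad\mathbb E_\gamma\xi^2=v,\qquad\mathbb E_\gamma[\xi^2+\rho^2W]=2\beta v .$$
Therefore
$$\mathbb Ee^D=1+mF_t+\tfrac v2F_x^2-\beta vF_{xx}+O(\tau t^{-0.12}).$$
When we substitute $F$, the terms in $x^2/t^2$ and in $1/t$ cancel. What remains is
$$mF_t+\tfrac v2F_x^2-\beta vF_{xx}=\mp t^{-1.1}\Big(0.9\,m\frac{x^2}t+0.1\,mB-2\beta v\Big)+2vx^2t^{-2.2}.$$
By the choice of $B$,
$$\mathbb Ee^D=1\mp0.9\,m\tau t^{-0.1}+O(\tau t^{-0.12}).$$
For large $n$, this is below 1 for the upper sign and above 1 for the lower sign. This completes the induction. ∎

### A.5 Proof of Theorem 4.3

***Step 1. Shared seeds.*** Put $\tilde u(k)=(k\ln k)/\mu$ and $\varepsilon=\delta/2$. By telescoping, $T^{\mathrm{sh}}(n)-\tilde u(n)$ is the sum, over all calls of size $k\ge2$, of
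$$a(k)+\sum_i\tilde u(h_i)-\tilde u(k)=k(1-\hat H/\mu)+O(\ln k).$$
By (5), for a call at depth $j$ this equals $k(1-H(\omega_j)/\mu)$ plus an error whose conditional absolute mean is $O(k^{1-\varepsilon})$.

To sum the errors, let $\Psi(k)=Bk-k^{1-\varepsilon}$ with $B$ large. Then $\Psi\ge0$. By (6), $\mathbb E\hat H\to\mu$ and $\sum_ih_i\le k-1$, there is $C$ such that, for all $k\ge2$,
$$\Psi(k)-\mathbb E\sum_i\Psi(h_i)\ge B+k^{1-\varepsilon}(\varepsilon\mathbb E\hat H-d/k)\ge C^{-1}k^{1-\varepsilon}.$$
Telescoping again, the sum of $k^{1-\varepsilon}$ over these calls has mean at most $C\Psi(n)=O(n)$.

Let $M_j\le n$ be the total size of the depth-$j$ calls of size at least 2. We have shown that
$$\frac{T^{\mathrm{sh}}(n)-u(n)}n=\sum_{j\ge0}\frac{M_j}n\Big(1-\frac{H(\omega_j)}\mu\Big)+O_{L^1}(1).\tag{9}$$

There are at most $n$ calls of size at least 2, so $\sum_j\mathbb EM_j=u(n)+O(n)=nt/\mu+O(n)$. Take $K$ and $R$ from Appendix A.2 with $\gamma=0$. Since $M_j\ge R$ for $j<K$, (7) gives
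$$\sum_j\mathbb E\big(M_j/n-\mathbf 1_{j<K}\big)^2\le\sum_j\mathbb E\big|M_j/n-\mathbf 1_{j<K}\big|=O(\sqrt t\ln t).$$
Each $M_j$ is determined by $\omega_0,\dots,\omega_{j-1}$. By orthogonality of martingale increments, replacing $M_j/n$ with $\mathbf 1_{j<K}$ changes (9) by $o_{L^2}(\sqrt t)$. The result is a sum of $K\sim t/\mu$ i.i.d. centred variables, with variance asymptotic to $\sigma^2t$. The central limit theorem gives the normal limit for $T^{\mathrm{sh}}$.

***Step 2. Arbitrary solutions.*** Inverting $\theta=-\Lambda(\gamma)$ near zero gives $\gamma=\theta/\mu+\sigma^2\theta^2/2+O(|\theta|^3)$. Apply Lemma 4.4 with $\theta=\lambda/(\sigma\sqrt t)$. For every real $\lambda$ and every sequence of solutions,
$$\limsup_n\mathbb Ee^{\lambda T^\circ(n)}\le e^{\lambda^2/2}.$$
So $T^\circ(n)^2$ is uniformly integrable, and every subsequential limit has mean 0 and variance at most 1.

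Let $Z$ be such a limit for $T^*$. Proposition 3.1 and Step 1 give $N\le_{cx}Z$. In Strassen's coupling, $\mathbb E(Z-N)^2=\mathbb EZ^2-1\le0$, so $Z$ is standard normal. With Proposition 3.1 and uniform integrability, this proves part 1 and the necessity in part 2.

***Step 3. Every dominated law occurs.*** Let $Y\le_{cx}N$. By Strassen's theorem, there are standard normal variables $Z_1,Z_2,\dots$ that are conditionally independent given $Y$ and satisfy $\mathbb E[Z_i\mid Y]=Y$.

Fix $J$. Independently of these variables, run the recursion for $J$ levels with independent seeds. Let $k_1,k_2,\dots$ be the sizes of the at most $\ell^J$ calls at depth $J$, and put $w_i=k_i/n$. Give the $i$-th of these calls the cost that is a nondecreasing function of $Z_i$ and has the law of $T^*(k_i)$. By induction upwards from depth $J$, the total cost $T(n)$ is a solution.

By part 1 and uniform integrability, the normalized quantile functions of $T^*(k)$ converge in $L^1$ to that of $N$. Also, $k\sqrt{\ln k}=k\sqrt t+o(n\sqrt t)$ uniformly for $1\le k\le n$. So the $i$-th cost is
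$$u(k_i)+\sigma k_i\sqrt t\,Z_i+o_{L^1}(n\sqrt t).$$
The first $J$ levels cost $O_J(n)$. Moreover, $\sum_iw_i=1-O_J(1/n)$, and the estimate $u(k)=(k\ln k)/\mu+O(k)$ gives $\sum_iu(k_i)=u(n)+O_J(n)$. Hence
$$T^\circ(n)-Y=\sum_iw_i(Z_i-Y)+o_{L^1}(1).$$

The variables $Z_i-Y$ are orthogonal and have variance at most 1. So the sum has second moment at most $\mathbb E\sum_iw_i^2$. By (A2), this tends to $(\mathbb E\sum_iV_i^2)^J$, and $\mathbb E\sum_iV_i^2<1$ because $\mu>0$. Letting $J=J(n)$ tend to infinity slowly enough gives $T^\circ(n)\to Y$ in law. ∎
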